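# The Worst-Case Size of Branch-and-Bound Trees for the Max-Cut Problem with Sparsity Patterns of Bounded Tree-Length

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how the sparsity pattern of a max-cut problem controls the size of a branch-and-bound tree. The trees branch on $x_i=\pm x_j$ and bound each node by a fixed relaxation, such as the semidefinite relaxation with or without triangle inequalities, or any fixed level of the Lasserre hierarchy. Let $\kappa(G)$ be the least number of edge contractions that make the relaxation exact on a pattern $G$. For every connected $G$ of bounded tree-length, we prove that the hardest instance with pattern $G$ needs $2^{\Theta(\kappa(G))}$ leaves under the best possible branching. The constants depend only on the relaxation and the tree-length. This covers every connected chordal pattern and, after homogenization, unconstrained binary quadratic programming on every graph. A list of branching edges that attains the bound can be computed in polynomial time from the pattern alone. The proof combines a graph decomposition theorem with a linear relaxation gap on all graphs of bounded maximum degree and sufficiently large average degree.

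**Keywords** Max-Cut · Branch-and-Bound · Sparsity Pattern · Lasserre Hierarchy · Graph Minor

**Mathematics Subject Classification** 90C22 · 90C27 · 90C57 · 05C83

## 1 Introduction

Given a symmetric matrix $Q$ indexed by a finite set $V$, we consider the max-cut problem in the form

$$\operatorname{opt}(Q)=\max\{x^TQx \mid x\in\{-1,+1\}^V\}. \tag{MC}$$

Exact semidefinite solvers for (MC) [19,22,28] split a subproblem into the cases $x_i=x_j$ and $x_i=-x_j$, and bound each case by a semidefinite program with triangle inequalities.

Lu, Deng, Fang and Xing [26] viewed this branching as a contraction of two vertices in the sparsity pattern of $Q$. They proposed the hierarchy branching rule, which contracts edges of a chordal pattern so as to approach one on which the relaxation is tight, and they reported good numerical results. Their work raises two questions. Which property of the pattern determines the size of the tree? How much is lost by choosing the branching pairs from the pattern rather than from the numerical data?

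Two strands of the literature bear on these questions. The first describes the patterns that need no branching. Barahona and Mahjoub [2] proved that the cycle inequalities describe the cut polytope exactly for the graphs with no $K_5$ minor. Laurent [25] studied the corresponding minor-closed classes for semidefinite hierarchies. A set of variables whose assignment leaves an easy problem is known as a backdoor [32], and it gives an upper bound on the tree size. For vertex cover, Dey et al. [12] bounded the size of the strong branching tree in terms of the additive integrality gap.

The second strand constructs instances that need large trees, from the examples of Jeroslow [20] and Chvátal [7] to lower bounds for general disjunctions [11,13]. Instances made of many small blocks appear in [3,6,8], and we use the same device. These works design a hard family of instances. As far as we know, none gives matching bounds for each prescribed pattern.

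To state our result, let $\operatorname{bb}(G)$ be the maximum, over all instances with pattern $G$, of the least number of leaves in a tree that proves optimality. Let $\kappa(G)$ be the least number of edges whose contraction makes the relaxation exact for all weights. The relaxation may be any one satisfying Definition 2.2, which includes the one above and every fixed Lasserre level. We make two contributions.

1) For every connected graph $G$ of tree-length at most $\lambda$, we prove
$$2^{c\,\kappa(G)}\le \operatorname{bb}(G)\le 2^{\kappa(G)},$$
where $c>0$ depends only on the relaxation and on $\lambda$ (Theorem 5.1). The lower bound allows adaptive branching on arbitrary pairs, with the optimal value known in advance. Chordal patterns have $\lambda=1$. A binary quadratic program with linear terms has $\lambda\le2$ after homogenization, whatever its interaction graph. For such programs and the semidefinite relaxation with triangle inequalities, the exponent is, up to a constant factor, the number of vertex deletions that reduce the interaction graph to treewidth two.

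2) For the same patterns, we give a polynomial-time algorithm that reads only $G$ and lists $O(\kappa(G))$ edges on which to branch. The resulting tree solves every instance with pattern $G$ and has at most $\operatorname{bb}(G)^{1/c}$ leaves. In the worst case over the weights, adaptivity, numerical information and branching on non-edges therefore gain at most a constant factor in the exponent.

The main difficulty is to obtain a linear exponent on every pattern. One would like to find $\Omega(\kappa)$ disjoint minors on which the relaxation fails, but these need not exist. The Erdős–Pósa function of a planar graph containing a cycle is $\Theta(k\log k)$ [5], and graphs of large girth force the logarithmic loss. We show that whenever such a packing is missing, there is a dense minor of bounded degree and size $\Omega(\kappa)$. We also show that every such minor carries a gap of linear size.

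Section 2 collects preliminary results. Section 3 derives lower bounds from relaxation gaps, and Section 4 proves the decomposition theorem. Section 5 presents the branching rule and the main theorem. Section 6 gives applications and examples, and Section 7 concludes.

Throughout, $\mathbb S(G)$ is the set of symmetric matrices $Q$ indexed by $V(G)$ with $Q_{ij}=0$ for distinct nonadjacent $i,j$. We write $Q\cdot X=\sum_{i,j}Q_{ij}X_{ij}$, and $X_{i:}$ is the $i$-th row of $X$. The *load* of a vertex $i$ is $\sum_{j\ne i}|Q_{ij}|$. For a set $S$, we put $x_S=\prod_{i\in S}x_i$. Logarithms are binary.

## 2 Preliminary results

### 2.1 Graph theory

Graphs are simple unless stated otherwise. For an edge set $F$, the graph $G/F$ is obtained by contracting all edges of $F$. A *minor* is obtained by deletions and edge contractions. A *block* is a maximal connected subgraph without a cut vertex of its own. An *apex graph* becomes planar after the deletion of one vertex.

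**Definition 2.1 (Treewidth and tree-length)** A tree decomposition of $G$ is a tree with a bag $C_t\subseteq V(G)$ at each node $t$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth $\operatorname{tw}(G)$ is the least possible value of $\max_t|C_t|-1$. A connected graph has tree-length at most $\lambda$ if it has a tree decomposition in which any two vertices of a bag are at distance at most $\lambda$ in $G$ [14].

A connected chordal graph has tree-length at most one, since its bags can be chosen as cliques. Tree-length is at most the diameter, and it does not increase under edge contraction. We use the following published facts.

- (G1) A minor-closed class has finitely many minor-minimal nonmembers, and membership can be tested in polynomial time [29,30].
- (G2) For every graph $H$ there is an integer $\rho$ such that every $H$-minor-free graph on $n$ vertices has at most $\rho n$ edges [27].
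- (G3) For every apex graph $H$ and every $\lambda$, the connected $H$-minor-free graphs of tree-length at most $\lambda$ have bounded treewidth [9].
- (G4) In a graph of tree-length at most $\lambda$, every isometric cycle has length at most $3\lambda$ [14].
- (G5) For every $k$, each graph of sufficiently large average degree has a subgraph of minimum degree at least $k$ with no cycle of length four [23].

### 2.2 Relaxations and branch-and-bound trees

Polynomials are taken modulo $x_i^2=1$. A *pseudo-expectation* of degree $2d$ is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2d$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le d$. The matrices $(\tilde{\mathbb E}[x_ix_j])_{i,j\in V}$ form the level-$d$ Lasserre relaxation $\mathcal L_d(V)$ [24].

**Definition 2.2 (Admissible relaxation)** An admissible relaxation $\mathcal R$ assigns to each finite set $V$ a compact set $\mathcal R(V)$ of symmetric matrices with unit diagonal and entries in $[-1,1]$, subject to three conditions.

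- (A1) If $Y\in\mathcal R(W)$, $\pi:V\to W$ and $\sigma\in\{\pm1\}^V$, then $(\sigma_i\sigma_jY_{\pi(i)\pi(j)})_{i,j\in V}\in\mathcal R(V)$.
- (A2) If $|V\cap W|=1$, any $X\in\mathcal R(V)$ and $Y\in\mathcal R(W)$ have a common extension in $\mathcal R(V\cup W)$.
- (A3) There is a fixed $d$ with $\mathcal L_d(V)\subseteq\mathcal R(V)$ for all $V$.

We write (SDR) for the relaxation given by $X\succeq0$, and (TRI) for (SDR) with all triangle inequalities. The exact subgraph constraints of order $k$ [1] require each principal submatrix of order at most $k$ to be a convex combination of matrices $xx^T$ with $x_i=\pm1$. For $k=3$ they are the triangle inequalities.

**Lemma 2.1** *The relaxation (SDR), the exact subgraph relaxations of fixed order with or without $X\succeq0$, and each $\mathcal L_d$ are admissible.*

*Proof* Condition (A1) follows by substitution. Condition (A3) holds because a pseudo-expectation of degree $2k$ is a true expectation on any $k$ variables.

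For (A2), let $V\cap W=\{v\}$ and give the missing entry $(i,j)$ the value $X_{iv}Y_{vj}$. This preserves positive semidefiniteness, since the Schur complement at $v$ is block diagonal. A $k$-set that meets both $V\setminus\{v\}$ and $W\setminus\{v\}$ has at most $k-1$ elements in each. Each part together with $v$ is therefore realized by a distribution with $x_v=1$, and we take the two distributions independent.

For $\mathcal L_d$, define $\tilde{\mathbb E}'[x_S]=\tilde{\mathbb E}[x_Sx_v^{|S|}]$ for $v\notin S$. Then
$$\tilde{\mathbb E}'\Big[\Big(\sum_{|S|\le d} f_Sx_S\Big)^2\Big]=\tilde{\mathbb E}\Big[\Big(\sum_{|S|\le d} f_Sx_Sx_v^{d-|S|}\Big)^2\Big]\ge0,$$
so we may again assume $x_v=1$. The product of two pseudo-expectations on disjoint variables is a pseudo-expectation, because its moment matrix is a principal submatrix of a Kronecker product. □

From now on $\mathcal R$ is a fixed admissible relaxation, $d$ is as in (A3), and all constants may depend on $\mathcal R$. Put
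$$\operatorname{gap}(Q)=\max_{X\in\mathcal R(V)}Q\cdot X-\operatorname{opt}(Q)\ge0 .$$

**Definition 2.3 (Branch-and-bound tree)** Each node carries a system of equations $x_i=px_j$ with $p=\pm1$, and the root carries the empty system. An internal node selects any pair $i,j$ for which $x_ix_j$ is not yet determined. Its two children add $x_i=x_j$ and $x_i=-x_j$, respectively. The bound of a node is
$$\max\{Q\cdot X\mid X\in\mathcal R(V),\ X_{i:}=pX_{j:}\text{ for each of its equations }x_i=px_j\}.$$
The tree *solves* $Q$ if every leaf has bound at most $\operatorname{opt}(Q)$. Let $\operatorname{bb}(Q)$ be the least number of leaves in such a tree, and let $\operatorname{bb}(G)=\max_{Q\in\mathbb S(G)}\operatorname{bb}(Q)$.

By (A1), the bound of a node equals the relaxation value of the smaller instance obtained by eliminating variables. Lower bounds on $\operatorname{bb}$ also apply to solvers that compute weaker bounds, for example by using only some triangle inequalities.

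**Definition 2.4 (Exact graph and contraction number)** A graph $G$ is *exact* if $\operatorname{gap}(Q)=0$ for all $Q\in\mathbb S(G)$, that is, if $\operatorname{bb}(G)=1$. The number $\kappa(G)$ is the least size of a set $F\subseteq E(G)$ for which $G/F$ is exact.

Branching on the edges of a forest $F$ leaves instances with pattern $G/F$. Hence
$$\operatorname{bb}(G)\le2^{\kappa(G)}. \tag{1}$$

**Lemma 2.2** *If the index sets of $Q_1$ and $Q_2$ share at most one vertex, then $\operatorname{gap}(Q_1+Q_2)=\operatorname{gap}(Q_1)+\operatorname{gap}(Q_2)$. In particular, a graph is exact if and only if all its blocks are exact.*

*Proof* By (A1), adding a zero row and column changes nothing, so assume that exactly one vertex is shared. The optimal values add because $x$ and $-x$ have the same value. The relaxation values add by (A1) and (A2). □

**Lemma 2.3** *If $H$ is a minor of $G$, then $\operatorname{bb}(H)\le\operatorname{bb}(G)$. In particular, the exact graphs form a minor-closed class.*

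*Proof* Edge deletion is immediate. Suppose that $H$ arises by contracting $uv$, with quotient map $\pi$. Given $Q\in\mathbb S(H)$, form $Q'\in\mathbb S(G)$ by placing each weight of $Q$ on one corresponding edge or diagonal position and setting $Q'_{uv}=Q'_{vu}=M$. For large $M$, we have $\operatorname{opt}(Q')=\operatorname{opt}(Q)+2M$.

Take a tree that solves $Q'$ and replace each branching pair $i,j$ by $\pi(i),\pi(j)$. Whenever the new product is already determined, keep only the consistent child and suppress the node. If $Y$ is feasible at a leaf of the new tree, then $(Y_{\pi(i)\pi(j)})$ is feasible at the corresponding old leaf, with value $Q\cdot Y+2M$. Thus the new tree solves $Q$. An isolated vertex $v$ is deleted by the same argument, with any other vertex $u$ and $M=0$. □

By (G1), there are finitely many minor-minimal nonexact graphs, which we call *obstructions*. Fix $\gamma>0$ such that every obstruction carries an instance with gap at least $\gamma$ and all loads at most one.

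For (SDR) the exact graphs are the forests. For (TRI) the only obstruction is $K_5$. Indeed, $K_5$-minor-free graphs are exact by [2]. On $K_5$, the instance with all off-diagonal entries $-1$ has gap one, attained at $X_{ij}=-1/4$. For (TRI) we may thus take $\gamma=1/4$.

## 3 Lower bounds from relaxation gaps

In this section, we identify two kinds of patterns that force large trees: those with many nonexact blocks, and dense ones of bounded degree.

### 3.1 Patterns with many nonexact blocks

**Lemma 3.1** *Suppose that in each component of the pattern of $Q$, all vertices but at most one have load at most $\Lambda$. Then $\log\operatorname{bb}(Q)\ge\operatorname{gap}(Q)/(8\Lambda)$.*

*Proof* Choose a center in each component, taking the exceptional vertex if there is one. Let $c(v)$ be the center of the component of $v$. Identify all centers into one vertex $o$. By (A2), there is a feasible matrix $Y$ on the resulting set that is optimal for the relaxation of every component.

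Consider a node at depth $h$. Its equations involve a set $S$ of at most $2h$ vertices and have a solution $\alpha\in\{\pm1\}^V$. If $v$ is a center or lies in $S$, put $\pi(v)=o$ and $\sigma_v=\alpha_v$. Otherwise put $\pi(v)=v$ and $\sigma_v=\alpha_{c(v)}$.

The matrix given by (A1) is feasible at the node. Within each component it agrees with $Y$, except in the rows and columns of the noncenters in $S$. Each such vertex changes the objective by at most $4\Lambda$. The bound of the node is therefore at least $\operatorname{opt}(Q)+\operatorname{gap}(Q)-8\Lambda h$. Every leaf of a solving tree has depth at least $\operatorname{gap}(Q)/(8\Lambda)$, and the claim follows. □

**Lemma 3.2** *If $G$ has $q$ nonexact blocks, then $\log\operatorname{bb}(G)\ge\gamma q/16$.*

*Proof* Root each component at a vertex. The *top* of a block is its vertex nearest the root, and its *level* is the number of blocks passed on the way from the root. Keep the nonexact blocks whose levels have the more frequent parity, and delete everything else. At least $q/2$ blocks remain, and two of them can meet only in a vertex that is the top of both.

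Since blocks are connected, each remaining block can be reduced to an obstruction by contracting and deleting edges. Place the chosen instance on each obstruction. The total gap is at least $\gamma q/2$ by Lemma 2.2. In each component, only the image of the common top can have load above one. Now apply Lemmas 3.1 and 2.3. □

### 3.2 Parity constraints

The next lemma is the construction of Grigoriev [16] and Schoenebeck [31]. Let $(e_a)_{a\in A}$ be subsets of a set of variables, and let $\beta_a\in\{\pm1\}$. For $I\subseteq A$, let $\partial I$ be the symmetric difference of the sets $e_a$ with $a\in I$.

**Lemma 3.3** *Suppose that $\partial I\neq\emptyset$ whenever $1\le|I|\le2N$, and that $|\partial I|>2r$ whenever $N<|I|\le2N$. Then*
$$\tilde{\mathbb E}[x_S]=\begin{cases}\prod_{a\in I}\beta_a,&\text{if }S=\partial I\text{ for some }I\text{ with }|I|\le N,\\ 0,&\text{otherwise,}\end{cases}$$
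*defines a pseudo-expectation of degree $2r$.*

*Proof* The first assumption makes $I$ unique. For sets of size at most $r$, write $S\sim S'$ if $S\triangle S'=\partial I$ with $|I|\le N$. Suppose that $I$ and $I'$ witness $S\sim S'$ and $S'\sim S''$. Then $|I\triangle I'|\le2N$ and $|\partial(I\triangle I')|\le2r$, so $|I\triangle I'|\le N$.

Thus $\sim$ is an equivalence relation, and within a class we have $\tilde{\mathbb E}[x_Sx_{S''}]=\tilde{\mathbb E}[x_Sx_{S'}]\,\tilde{\mathbb E}[x_{S'}x_{S''}]$. The moment matrix is block diagonal with blocks of the form $uu^T$. □

We will add auxiliary variables, each a $\pm1$-valued function of at most $t$ original variables. If $r=dt$, substitution gives a pseudo-expectation of degree $2d$ on all variables. By (A3), it yields a feasible point of $\mathcal R$.

**Lemma 3.4** *Some apex graph is not exact.*

*Proof* Take a connected cubic plane graph $\Gamma$, on $m$ vertices, in which more than $6d$ edges leave every vertex set of size between $m/3$ and $2m/3$. A large hexagonal grid with its vertices of degree two suppressed will do. Let $e_a$ be the set of three edges at the vertex $a$, and choose signs with $\prod_a\beta_a=-1$. Consider the objective
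$$-\sum_{a\in V(\Gamma)}\Big(\sum_{e\in e_a}x_e-\beta_ax_0-2y_a\Big)^2 .$$
After deleting $x_0$, its pattern is the line graph of $\Gamma$ with a vertex $y_a$ inside each triangle $e_a$. This graph is planar.

We may fix $x_0=1$. The best choice of $y_a$ makes the $a$-th square equal to $2(1-\beta_ax_{e_a})$. Since $\prod_ax_{e_a}=1$, the optimal value is negative. Lemma 3.3 applies with $N=\lfloor m/3\rfloor$ and $r=3d$. It gives $\tilde{\mathbb E}[x_{e_a}]=\beta_a$ for all $a$, so the relaxation attains the value zero. □

By Lemma 3.4 and (G2), we may fix an integer $\rho\ge1$ such that every exact graph on $n$ vertices has at most $\rho n$ edges.

### 3.3 Dense patterns of bounded degree

The usual parity lower bounds choose an expanding graph, whereas our graph is prescribed. We obtain the required expansion from the absence of small nonexact subgraphs.

**Lemma 3.5** *There are an integer $\delta$ and a constant $\gamma'>0$ with the following property. Every graph of average degree at least $\delta$ has a nonempty subgraph $J$ and an instance $Q\in\mathbb S(J)$ with all $|Q_{ij}|\le1$ and $\operatorname{gap}(Q)\ge\gamma'|V(J)|$.*

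*Proof* Put $t=\rho(\rho+1)+2$, which is even, and $r=dt$. There are finitely many graphs on at most $2r(t+1)$ vertices. If a subgraph of that size is not exact, it serves as $J$ for a small enough $\gamma'$. Assume therefore that all such subgraphs are exact.

Let $f(z)=|z_1+\dots+z_t|$ on $\{\pm1\}^t$. Let $\mu$ be its mean and $\varphi$ the coefficient of $z_1\cdots z_t$ in its multilinear expansion. The second difference of $j\mapsto|t-2j|$ is $4$ at $j=t/2$ and zero elsewhere. Hence
$$|\varphi|=2^{-t}\Big|\sum_j(-1)^j\binom tj|t-2j|\Big|=2^{2-t}\binom{t-2}{t/2-1}>0 .$$
Put $\theta=\varphi^2/(8t^2)\le1/8$.

*The subgraph.* By (G5), for large $\delta$ there is a subgraph with no 4-cycle and with minimum degree as large as we need. Let it have $m$ vertices. Put each of them in a set $B$ independently with probability $\theta$. Let $A$ consist of the remaining vertices that have at least $t$ neighbors in $B$. Then $\mathbb E|B|=\theta m$, and a large minimum degree gives $\mathbb E|A|\ge m/2$. Some outcome thus has $|B|<4\theta|A|$.

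For each $a\in A$, choose a set $e_a$ of $t$ neighbors in $B$. Let $J$ be the resulting bipartite graph on $A\cup B$. For signs $\sigma_{ab}$, consider the objective
$$\sum_{a\in A}y_a\sum_{b\in e_a}\sigma_{ab}x_b .$$
With the best $y_a$, the $a$-th term equals $f((\sigma_{ab}x_b)_{b\in e_a})$.

*The optimal value.* Choose the signs independently and uniformly. For fixed $x$, these terms are independent, lie in $[0,t]$ and have mean $\mu$. By Hoeffding's inequality, their sum exceeds $|A|(\mu+|\varphi|/2)$ with probability at most $e^{-4\theta|A|}<2^{-|B|}$. We can therefore fix signs with
$$\operatorname{opt}(Q)\le|A|(\mu+|\varphi|/2). \tag{2}$$

*Expansion.* Let $I\subseteq A$ with $1\le|I|\le2r$. Let $B_2$ be the set of vertices with at least two $J$-neighbors in $I$. The graph $J[I\cup B_2]$ is exact by assumption. Select two neighbors in $I$ for each vertex of $B_2$. These pairs are distinct because there is no 4-cycle, and they are the edges of a minor on $I$. Hence $|B_2|\le\rho|I|$, and $J[I\cup B_2]$ has at most $\rho(\rho+1)|I|$ edges. The other edges at $I$ end in distinct elements of $\partial I$, so
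$$|\partial I|\ge t|I|-\rho(\rho+1)|I|=2|I|. \tag{3}$$

*The relaxation value.* By (3), Lemma 3.3 applies with $N=r$ and $\beta_a=\operatorname{sign}(\varphi)\prod_{b\in e_a}\sigma_{ab}$. We claim that $\tilde{\mathbb E}[x_S]=0$ for every nonempty proper subset $S$ of $e_a$.

Otherwise $S=\partial I$ with $|I|\le r$. For $I'=I\setminus\{a\}$, the set $\partial I'$ is $S$ or $e_a\setminus S$, and so is a nonempty subset of $e_a$. Every other $e_{a'}$ meets $e_a$ in at most one element. Thus $|\partial I'|\le|I'|$, contrary to (3).

Substitute for each $y_a$ its best value as a function of $x$. By the claim, each term has pseudo-expectation $\mu+|\varphi|$. Together with (2), this gives $\operatorname{gap}(Q)\ge|\varphi||A|/2\ge|\varphi||V(J)|/4$. □

**Theorem 3.1** *If $H$ has maximum degree at most $\Delta$ and $|E(H)|\ge\delta|V(H)|$, then*
$$\log\operatorname{bb}(H)\ge\frac{\gamma'}{16\Delta^2}|E(H)|.$$

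*Proof* While at least half of the edges remain, the remaining graph has average degree at least $\delta$. Apply Lemma 3.5 to it and delete the vertices of $J$. In total, at least $|E(H)|/(2\Delta)$ vertices are deleted. The sum of the instances found has gap at least $\gamma'|E(H)|/(2\Delta)$ and loads at most $\Delta$. Lemma 3.1 completes the proof. □

## 4 A decomposition theorem

This section is purely graph-theoretic, and $\delta$ may be any positive integer. Call a graph $H$ *dense* if $|E(H)|\ge\delta|V(H)|$. We first treat graphs of bounded degree, using the star-merging method of [10,18].

**Lemma 4.1** *For all $\delta$, $\Delta$ and $\eta>0$ there is an $L_0$ with the following property. In a graph with $n$ vertices and maximum degree at most $\Delta$, one can find in polynomial time either*

- *a dense minor with maximum degree at most $L_0$ and at least $n/L_0$ edges, or*
- *a partition of the vertices into parts of size at most $L_0$, with at most $\eta n$ edges between different parts.*

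*Proof* Maintain a partition into connected parts of size at most $s$, starting with singletons. Suppose that more than $\eta n$ edges cross the partition. Contract the parts, and weight each resulting edge by the number of edges it represents. All degrees and weights are at most $\Delta s$.

Repeatedly delete vertices of degree less than $2\delta$. If the surviving edges have weight at least $\eta n/2$, they form a dense minor with at least $\eta n/(2\Delta s)$ edges, and we stop.

Otherwise the deleted edges have weight at least $\eta n/2$. They split into $2\delta$ forests, by assigning the edges deleted with each vertex to different forests. Each forest splits into two forests of stars. One of these star forests has weight at least $\eta n/(8\delta)$. Merge the parts along its stars. The number of crossing edges falls by at least $\eta n/(8\delta)$, and $s$ becomes $s(\Delta s+1)$.

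There are at most $\Delta n/2$ edges, so there are at most $4\delta\Delta/\eta$ rounds. Hence $s$ stays bounded. □

We now remove the degree bound and measure everything against a set $Z$, which may be much smaller than the graph. The bag marking in Step 1 is adapted from protrusion decompositions [15,21]. The closest statement that we know is [5, Theorem 3.1], whose dense outcome is a clique minor of logarithmic size.

**Theorem 4.1** *For all $\delta$, $w$ and $\varepsilon\in(0,1)$ there is an $L$ with the following property. Given a graph $G$ and a nonempty set $Z\subseteq V(G)$ with $\operatorname{tw}(G-Z)\le w$, one can find in polynomial time either*

- *(a) a dense minor of $G$ with maximum degree at most $L$ and at least $|Z|/L$ edges, or*
- *(b) a set $S\subseteq V(G)$ with $|S|\le\varepsilon|Z|$ such that each component of $G-S$ contains at most $L$ vertices of $Z$.*

*Proof* Put $z=|Z|$. We construct $S$ as a union of three sets, each of size at most $\varepsilon z/3$.

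*Step 1: bounding the neighborhoods of components.* Compute a rooted tree decomposition of $G-Z$ of width at most $w$ [4]. Let $V_t$ be the union of the bags at or below $t$, and put $\Delta_1=\lceil6\delta/\varepsilon\rceil$.

We grow a set $Y\subseteq V(G)\setminus Z$, initially empty, and a graph $H_1$ on $Z$, initially edgeless. A vertex of $Z$ is *saturated* if it has degree $\Delta_1$ in $H_1$. A connected set in $G-Z-Y$ is *useful* if it has two distinct unsaturated neighbors in $Z$ that are nonadjacent in $H_1$. A set that is not useful never becomes useful later.

Process the nodes with children before parents. If $V_t$ contains a useful set, record one such set, add a corresponding edge to $H_1$, mark $t$, and add $C_t$ to $Y$.

After $t$ is processed, $V_t$ contains no useful set. This is clear if $t$ is unmarked. If $t$ is marked, a connected subset of $V_t\setminus C_t$ lies in $V_{t'}$ for one child $t'$, and induction applies.

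The recorded sets are pairwise disjoint. Indeed, a later set that meets the set recorded at $t$ is connected and avoids $C_t$. It therefore lies in $V_t$ and cannot be useful. It follows that $H_1$ is a minor of $G$.

Let $S_1$ be the final set of saturated vertices. If $|S_1|\ge\varepsilon z/3$, then $H_1$ has at least $\delta z$ edges and (a) holds. Assume otherwise.

At most $\Delta_1z/2$ nodes are marked. Close the marked set under least common ancestors, which at most doubles it, and add the new bags to $Y$. Then $|Y|\le(w+1)\Delta_1z$. Each component of the unmarked part of the tree is adjacent to at most two marked nodes. Consequently, each component of $G-Z-Y$ has at most $2w+2$ neighbors in $Y$. Its neighbors in $Z\setminus S_1$ form a clique of $H_1$, so there are at most $\Delta_1$ of them.

Put
$$U=(Z\cup Y)\setminus S_1,\qquad b=\Delta_1+2w+2,\qquad c_1=1+(w+1)\Delta_1 .$$
Then $z/2\le|U|\le c_1z$.

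*Step 2: a minor of bounded degree.* A *link* is an edge of $G[U]$ or a component of $G-Z-Y$. Its *ends* are its endpoints or its neighbors in $U$, respectively. Each link has at most $b$ ends.

Put $\Delta_2=\lceil3b\delta c_1/\varepsilon\rceil$. Call a vertex of $U$ *full* once it is attached to $\Delta_2$ selected links. Examine the links one at a time. Select a link if it has two distinct nonfull ends that are not yet attached to a common selected link. In that case, record one such pair and attach the link to all its nonfull ends.

The recorded pairs are distinct. They form a minor $H_2$ of $G$ on $U$, with maximum degree at most $\Delta_2$. Let $S_2$ be the final set of full vertices. If $|S_2|\ge\varepsilon z/3$, then
$$|E(H_2)|\ge\Delta_2|S_2|/b\ge\delta c_1z\ge\delta|U|,$$
and (a) holds. Assume otherwise.

Form a graph $H_3$ from $U$ and the selected edges by adding one vertex for each selected component, joined to the ends attached to it. This is a minor of $G$ with maximum degree at most $\Delta_2$. It has between $z/2$ and $(1+\Delta_2)c_1z$ vertices. By the selection rule, any two ends outside $S_2$ of any link are at distance at most two in $H_3$.

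*Step 3: partitioning.* Apply Lemma 4.1 to $H_3$ with $\eta=\varepsilon/(6c_1(1+\Delta_2)^2)$. Its first outcome gives (a). In its second outcome, let $S_3$ consist of the vertices of $U$ within distance one, in $H_3$, of an endpoint of a crossing edge. Then
$$|S_3|\le2(1+\Delta_2)\eta|V(H_3)|\le\varepsilon z/3 .$$

Put $S=S_1\cup S_2\cup S_3$. Any two ends of a link that lie outside $S$ belong to the same part. A path in $G-S$ passes from one vertex of $U$ to the next through a link. Hence all vertices of $U$ in a component of $G-S$ lie in one part. Since $Z\setminus S\subseteq U$, outcome (b) holds. □

## 5 A static branching rule

In this section, we combine the preceding results. Theorem 4.1 separates a graph by deleting vertices, whereas branching contracts them. Bounded tree-length lets us pass from one operation to the other.

Here we keep parallel edges when contracting, so that the edges of $G/F$ are edges of $G$. Loops are discarded, and exactness refers to the underlying simple graph.

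**Lemma 5.1** *Let $G$ be connected with tree-length at most $\lambda$, and let $S\subseteq V(G)$. One can find in polynomial time a set $F'$ of at most $2\lambda|S|$ edges such that, in each block of $G/F'$, all edges have an endpoint in one and the same component of $G-S$.*

*Proof* Join two vertices of $S$ in an auxiliary graph if their distance in $G$ is at most $2\lambda$. Take a spanning forest of this graph, and let $F'$ be the union of shortest paths that realize its edges. Any two vertices of $S$ within distance $2\lambda$ are then identified in $G/F'$. In particular, the edges inside $S$ disappear. Classify every other edge by the component of $G-S$ that it meets.

The isometric cycles generate the binary cycle space of $G$, since every other cycle is a sum of two shorter ones. By (G4), the vertices of $S$ on an isometric cycle are all identified in $G/F'$. Cutting the cycle at these vertices shows that its image is a sum of closed walks, each using edges of a single class.

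Every cycle of $G/F'$ is the image of a cycle of $G$, so it is also such a sum. Its intersection with each class therefore has only even degrees, which forces the whole cycle to lie in one class. Any two edges of a block lie on a common cycle, and the claim follows. □

Fix $\lambda\ge1$. By Lemma 3.4 and (G3), there is a $w$ such that all connected exact graphs of tree-length at most $\lambda$ have treewidth at most $w$. Take $\delta$ from Lemma 3.5, put $\varepsilon=1/(8\lambda+4)$, and take $L$ from Theorem 4.1.

Algorithm 1 improves a branching set until it finds a reason why no much smaller tree can exist. A similar improvement loop is used for vertex deletion problems in [17].

**Algorithm 1** Computing the branching edges

1. **Input:** a connected graph $G$ of tree-length at most $\lambda$.
2. Let $F$ be the edge set of a spanning tree.
3. If $F=\emptyset$, return $F$. Otherwise apply Theorem 4.1 to the set $Z$ of endpoints of $F$.
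4. In outcome (a), return $F$. In outcome (b), compute $F'$ from $S$ by Lemma 5.1.
5. Let $F''$ be a spanning forest of the graph formed by $F'$ and the edges of $F$ that lie in nonexact blocks of $G/F'$.
6. If $|F''|\ge|F|$, return $F$. Otherwise set $F\leftarrow F''$ and go to Step 3.

The *static rule* branches on the returned edges in any fixed order.

**Theorem 5.1** *For every admissible relaxation and every $\lambda$, there is a constant $c>0$ with the following property. On every connected graph $G$ of tree-length at most $\lambda$, Algorithm 1 runs in polynomial time and returns a forest $F$ such that $G/F$ is exact and*
$$c|F|\le\log\operatorname{bb}(G)\le\kappa(G)\le|F| .$$
*In particular, $\operatorname{bb}(G)=2^{\Theta(\kappa(G))}$, and the static rule solves every $Q\in\mathbb S(G)$ with at most $\operatorname{bb}(G)^{1/c}$ leaves.*

*Proof* We first show that $G/F$ is exact throughout. Initially it is a single vertex. Suppose that it is exact at Step 3. Its tree-length is at most $\lambda$, so its treewidth is at most $w$. Since $G-Z$ is a subgraph of $G/F$, Theorem 4.1 applies.

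For a block $D$ of $G/F'$, the graph $D/(F\cap E(D))$ is a subgraph of $G/(F\cup F')$, and is therefore exact. The graph $G/F''$ arises from $G/F'$ by making this contraction in every nonexact block. By Lemma 2.2, it is exact.

The size of $F$ decreases in each repetition, and exactness can be tested in polynomial time by (G1). Hence the running time is polynomial. The last two inequalities of the theorem follow from (1) and the definition of $\kappa$.

It remains to prove the first inequality, which is trivial if $F=\emptyset$. Otherwise $|F|\le|Z|\le2|F|$, and there are two cases.

Case 1: The algorithm returns at Step 4. Then $G$ has a dense minor with maximum degree at most $L$ and at least $|F|/L$ edges. Theorem 3.1 and Lemma 2.3 give
$$\log\operatorname{bb}(G)\ge\frac{\gamma'}{16L^3}|F| .$$

Case 2: The algorithm returns at Step 6. Let $q$ be the number of nonexact blocks of $G/F'$. By Lemma 5.1, the edges of $F$ in these blocks have their endpoints in $S$ and in at most $q$ components of $G-S$. They form a forest on at most $|S|+qL$ vertices. Thus
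$$|F|\le|F''|\le(2\lambda+1)|S|+qL\le|F|/2+qL .$$
It follows that $q\ge|F|/(2L)$, and Lemmas 3.2 and 2.3 give
$$\log\operatorname{bb}(G)\ge\frac{\gamma}{32L}|F| .$$

Take $c$ to be the smaller of the two constants. □

*Remark 5.1* The hard instances do not depend on zero weights or on ties. There are finitely many systems of branching equations, and their bounds and the optimal value are continuous in $Q$. Hence $\operatorname{bb}(Q')\ge\operatorname{bb}(Q)$ for all $Q'$ near $Q$. We may therefore take nonzero integer weights on all edges of $G$. After scaling, every bound above the optimum exceeds it by at least one, so rounding bounds down to integers does not help.

*Remark 5.2* The constant $c$ obtained here is very small, and we make no claim about practical running times. The list of obstructions is built into Algorithm 1. It is explicit for (SDR) and (TRI), while for a general relaxation we use only its existence.

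## 6 Applications and examples

### 6.1 Binary quadratic programs on arbitrary graphs

Consider maximizing $x^TQx+b^Tx$ over $\{\pm1\}^V$, with $Q\in\mathbb S(G)$ and arbitrary $b$. Homogenization turns these problems into the instances of (MC) with pattern $\hat G$, the graph $G$ with an added vertex $0$ adjacent to all others. Let $\tau(G)$ be the least size of a set $W\subseteq V(G)$ for which $\hat G-W$ is exact.

**Corollary 6.1** *For every admissible relaxation there are constants $c>0$ and $w$ such that every graph $G$ satisfies*
$$2^{c\,\tau(G)}\le\operatorname{bb}(\hat G)\le2^{\tau(G)}\qquad\text{and}\qquad\tau(G)\ge\operatorname{tw}(G)-w .$$
*For (SDR), $\tau(G)$ is the vertex cover number. For (TRI), it is the least number of vertices whose deletion leaves treewidth at most two.*

*Proof* The graph $\hat G$ has tree-length at most two. Contracting the edge $0v$ has the same effect on the pattern as deleting $v$, so $\kappa(\hat G)\le\tau(G)$. Conversely, if $\hat G/F$ is exact, deleting the endpoints of $F$ other than $0$ leaves a subgraph of $\hat G/F$. Thus $\tau(G)\le2\kappa(\hat G)$, and Theorem 5.1 applies.

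If $\hat G-W$ is exact, its treewidth is bounded by Lemma 3.4 and (G3), which gives the second inequality. Finally, $\hat G$ is a forest exactly when $G$ has no edges. It has no $K_5$ minor exactly when $G$ has no $K_4$ minor, that is, when $\operatorname{tw}(G)\le2$. □

Dynamic programming solves these problems in $2^{O(\operatorname{tw}(G))}|V|$ arithmetic operations, given a tree decomposition. By Corollary 6.1, on no graph of large treewidth does branch-and-bound with a fixed Lasserre level improve this exponent by more than a constant factor in the worst case.

### 6.2 Chordal patterns with triangle inequalities

For (TRI) on a chordal graph, there is a simpler rule with explicit constants. Choose 5-cliques greedily, requiring the five vertices of each new clique to lie in different components of the spanning subgraph formed by the earlier cliques. Let $\nu$ be the number chosen when no further choice is possible.

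**Theorem 6.1** *For (TRI) and every chordal graph $G$, we have $2^{\nu/64}\le\operatorname{bb}(G)\le2^{4\nu}$.*

*Proof* The union of the chosen cliques has $\nu$ blocks equal to $K_5$. Lemmas 3.2 and 2.3, with $\gamma=1/4$, give the lower bound.

Let $F$ be a spanning forest of this union, so that $|F|=4\nu$. Suppose that $G/F$ has a $K_5$ minor. Then $G$ has five disjoint, connected, pairwise adjacent sets, each a union of components of $(V,F)$. In a tree decomposition whose bags are cliques, the bags meeting these sets form five pairwise intersecting subtrees. By the Helly property, one bag meets all five sets. This supplies another eligible clique, a contradiction. Hence $G/F$ is exact. □

This separates two of the test families in [26]. A banded pattern on $n$ vertices with bandwidth at least four has $\operatorname{bb}(G)=2^{\Theta(n)}$, even when its treewidth is four. A block-arrow pattern with $k\ge4$ central vertices and $n>k$ has $\kappa=k-3$, so $\operatorname{bb}(G)=2^{\Theta(k)}$ independently of $n$.

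*Remark 6.1* The hierarchy rule of [26] selects an edge with $|X_{ij}|<1$ whose endpoints have the most common neighbors. It does not share the guarantee of Theorem 5.1.

To see this, glue at one vertex the $K_5$ instance of Section 2 and $m$ copies of the instance
$$(y_1+y_2+y_3+y_4)(x_u+x_v)-4x_ux_v .$$
The pattern is chordal and has $\kappa=1$ for (TRI). Both values of $x_ux_v$ are optimal in each copy. If the solver returns a point in the relative interior of the optimal face, then $|X_{uv}|<1$ in every copy not yet branched on. These edges have four common neighbors, while the edges of $K_5$ have three. The rule therefore branches on all $m$ of them first, and creates at least $2^m$ leaves where two suffice.

*Remark 6.2* The tree-length assumption cannot simply be dropped. For (TRI), let $G$ be $K_5$ with each edge replaced by a path of length $\ell$. Fewer than $\ell$ contractions leave a subdivision of $K_5$, so $\kappa(G)\ge\ell$. However, identifying the five original vertices by four branchings leaves a planar pattern, so $\operatorname{bb}(G)\le16$.

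## 7 Conclusions

For every admissible relaxation and every connected pattern of bounded tree-length, we have determined the worst-case size of a branch-and-bound tree up to a constant factor in the exponent. The exponent is the number of edge contractions needed to reach an exact pattern, and a static rule computed from the pattern attains it. In this worst-case sense, the principle behind [26] of branching toward a tight pattern is the best possible.

Two questions remain open. One is to find the parameter that replaces $\kappa$ for max-cut patterns of unbounded tree-length. The other is to determine the tree size for algorithms that also split subproblems into blocks and solve them separately, which Definition 2.3 does not allow.
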